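# Neither Tyranny nor Lottery: Proportional Moral Machines for Strategic Groups with Complete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that decides morally contested cases has to combine the values of people who disagree and who may misreport. Feffer, Heidari and Lipton (2023) showed that when two groups' linear preferences are averaged, a pure equilibrium either fails to exist or gives the majority every disputed case. The proportional alternative they identified was a lottery over dictators. We show that a lottery is unnecessary when the groups know one another's preferences. The distribution of cases may be any known one that gives positive probability to every open cone and none to any hyperplane through the origin. We prove the following. (a) For two groups with distinct preferences, a three-move protocol gives each exactly its share of the disputed cases. (b) With at least three features, and any number of groups of which three designated ones have distinct preferences, *every* aggregation rule that respects unanimous judgments is implemented by a protocol. (c) One such rule gives every group and every coalition at least its population share of the disputed cases. Our protocols are games of perfect information without chance moves or payments. They always have a subgame-perfect equilibrium, and every such equilibrium has the stated outcome. In contrast, (d) any deterministic one-shot mechanism that has a pure Nash equilibrium also has, at some preferences, one in which a group loses almost every dispute.

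## 1 Introduction

Automated systems now make choices on which people reasonably differ, and participatory machine learning proposes to let those affected shape these choices. The Moral Machine (Awad et al., 2018) collected judgments about unavoidable traffic accidents. Noothigattu et al. (2018) fitted a linear scoring function to each participant and averaged the resulting preference vectors.

Feffer, Heidari and Lipton (2023) examined this mechanism for a majority and a minority. They asked how often each side prevails in the cases on which the two disagree. Under truthful reports, the minority receives less than its population share. Under strategic reports, a pure equilibrium may not exist, and when one does, the minority receives nothing. Coordinate-wise medians do not help. Randomized dictatorship is stable and proportional in expectation, but the system it deploys follows one group alone.

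This leaves a basic question. *Can strategic groups be led to a single proportional preference vector without a lottery?* Baharav et al. (2026) recently found a rule that gives each group its share of *all* cases when the distribution is spherically symmetric. That guarantee can be met by undisputed cases alone, so it does not exclude the tyranny that Feffer et al. found in equilibrium.

In this paper, we answer the question affirmatively for groups that know one another's preferences and move in sequence. Under the assumptions of Section 3 (a known, regular distribution of cases, and distinct preferences for the first three groups, or for both if there are two), we show that:

1. no deterministic one-shot mechanism has pure equilibria that exist and are always proportional (Proposition 2);
2. for two groups, three moves give exact proportionality in every subgame-perfect equilibrium (Theorem 1);
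3. with at least three groups and three features, *any* assignment of outcomes to finitely many preference profiles is produced by backward induction in one finite game tree (Theorem 2); and
4. in that setting, every rule that respects unanimity can be implemented on the whole continuum of profiles, including a rule that is proportional for all coalitions (Theorem 3).

Theorem 3 is our main result. Its proof turns the instability of multidimensional voting into a tool. A well-chosen agenda can lead voters with known preferences to any outcome. We show that a single agenda can lead several possible electorates to separately prescribed outcomes. The designer can therefore settle conflicting claims about the groups' preferences without knowing which claim is true.

## 2 Related Work

**Proportional preference aggregation.** The closest works are those of Feffer et al. (2023), whose model and measure of fairness we use, and Baharav et al. (2026), who prove individual proportionality of the angular mean. Our coalition guarantee adapts the strong proportional justified representation of Lederer (2025), defined for rankings of finitely many candidates, by counting only disputed cases. These two positive results concern the preferences as reported. Ours concerns true preferences in equilibrium. Truthfulness in dominant strategies is too much to ask, since deterministic, unanimous, strategy-proof rules on the sphere are dictatorial (Chen and Wang, 2026).

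**Implementation theory.** Proposition 2 uses the monotonicity argument of Maskin (1999). The idea of announcing preferences and testing the announcement through later choices is due to Moore and Repullo (1988), whose simple sequential mechanisms use fines. Their general theorem and that of Abreu and Sen (1990) do not require money. Those constructions, however, use simultaneous moves and integer games, which exclude unwanted behavior by leaving it without an equilibrium. Herrero and Srivastava (1992) give abstract conditions for implementation by backward induction in finite environments. Glazer and Perry (1996) obtain approximate implementation by backward induction using lotteries. Our implementation is exact and uses no fines, lotteries or simultaneous moves, even off the equilibrium path. Our two-group protocol combines a veto with a shortlist, two familiar devices for compromise (Laslier et al., 2021; Barberà and Coelho, 2022).

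**Agenda control.** McKelvey (1976) showed that majority votes can lead from any point of a multidimensional policy space to any other, and Schofield (1978) studied local versions of this phenomenon. Lemma 3 is an analogue for two players. Those results treat one preference profile, whereas Theorem 2 controls many profiles with the same tree.

## 3 Our Problem Setup

There are groups $N=\{1,\dots,n\}$, $n\ge2$, with known population shares $\alpha_i>0$ summing to one. We write $\alpha(S)=\sum_{i\in S}\alpha_i$. Let $X$ be the unit sphere in $\mathbb R^d$, $d\ge2$. A *profile* $q=(q_1,\dots,q_n)\in X^n$ lists the groups' preference vectors, and $\theta^*$ is the true profile.

A profile is *admissible* if $q_1,q_2,q_3$ are pairwise distinct, or, when $n=2$, if $q_1\ne q_2$. We assume that $\theta^*$ is admissible. For two groups this is the assumption of Feffer et al.

A *case* is a pair of alternatives, represented by the difference $z\in\mathbb R^d$ of their features. A vector $x$ decides the case according to $\operatorname{sign}(x\cdot z)$. Cases follow a known distribution $\mu$. Throughout, $\mu$ is *regular*: every hyperplane through the origin has probability zero, and every nonempty open cone has positive probability. This includes the spherically symmetric setting of Feffer et al. It also includes alternatives drawn independently from any density that is positive on an open set.

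If $x$ is deployed, group $i$ suffers the loss $\delta(x,\theta_i^*)$, where

$$\delta(x,y)=\mu\{z:\operatorname{sign}(x\cdot z)\ne\operatorname{sign}(y\cdot z)\}.$$

Under spherical symmetry, this is the angle between $x$ and $y$ divided by $\pi$. Write $B(c,s)=\{x\in X:\delta(x,c)<s\}$, which is all of $X$ when $s>1$. The following facts are proved in Appendix A.

**Proposition 1.**

1. *$\delta$ is a metric inducing the usual topology on $X$, and $\delta(x,y)+\delta(-x,y)=1$.*
2. *For all $x,y$ there is an isometric path $\gamma:[0,1]\to X$ with $\gamma(0)=x$ and $\gamma(\delta(x,y))=y$. We call it an arc from $x$ through $y$.*
3. *If $a,c,x$ are linearly independent, then $\delta(a,x)<\delta(a,c)+\delta(c,x)$.*
4. *Balls are open and connected, and for $s>0$,*

$$\sup_{y\in B(c,s)}\delta(y,a)=\min\{1,\delta(c,a)+s\}.\tag{1}$$

A case is *disputed* if the groups do not all decide it alike. A coalition *prevails* in a case if the deployed vector agrees with at least one of its members.

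**Definition 1.** A vector *respects unanimity* if it agrees with the groups on almost every undisputed case. It is *proportional* if, in addition, every nonempty $S\subseteq N$ prevails in at least an $\alpha(S)$ fraction of the disputed cases.

For two groups, proportionality means that each prevails in exactly its share of the disputed cases.

**Formulation as a game.** A *protocol* is a game of perfect information without chance moves, in which every play is finite and ends with a vector in $X$. It may depend on $\mu$ and the shares, but not on $\theta^*$. The true profile is common knowledge among the groups. An *equilibrium* of a protocol is a pure subgame-perfect equilibrium.

**Definition 2.** A protocol *implements* a rule $F$ if, for every admissible $\theta^*$, it has an equilibrium and all its equilibria end at $F(\theta^*)$.

## 4 Findings

**One-shot mechanisms cannot protect every group.** The strategic failure of averaging does not come from its particular formula.

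**Proposition 2.** *Suppose a deterministic simultaneous-move mechanism, with arbitrary messages, has a pure Nash equilibrium at some admissible profile. Then for every $\varepsilon>0$ there is an admissible profile with a pure Nash equilibrium in which some group prevails in less than an $\varepsilon$ fraction of the disputed cases.*

*Proof.* Let the equilibrium at $q$ have outcome $x$, and choose $k$ with $q_k\ne x$. Move every other $q_i\ne x$ along an arc toward $x$, stopping at small, distinct, positive distances from $x$. The resulting profile $q'$ is admissible. If a deviation by group $i$ produces $y$, then

$$\delta(y,q_i')\ge\delta(y,q_i)-\delta(q_i,q_i')\ge\delta(x,q_i)-\delta(q_i,q_i')=\delta(x,q_i').$$

The same messages therefore form an equilibrium at $q'$. The disputed cases in which $k$ prevails have probability at most $\sum_{i\ne k}\delta(x,q_i')$. This tends to zero as the other groups approach $x$, while the probability of a dispute tends to $\delta(x,q_k)>0$. ∎

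**A proportional target exists.** The next lemma supplies the outcome that our protocols aim for.

**Lemma 1.** *Every profile has a proportional vector.*

The proof, in Appendix B, repeatedly replaces a coalition with few internal disputes by a single representative.

### 4.1 Exact Proportionality for Two Groups

Let groups $A$ and $D$ have shares $1-\alpha$ and $\alpha$. Consider the following protocol.

1. $D$ announces $u,v\in X$ and a number $0\le\ell\le1/\max\{\alpha,1-\alpha\}$.
2. $A$ either deploys any $x$ with $\delta(x,u)\ge\alpha\ell$, or offers a pair $(w,w')$ with $\delta(w',v)\le(1-\alpha)\ell$.
3. If a pair was offered, $D$ deploys one of its two vectors.

**Theorem 1.** *For $d\ge2$, regular $\mu$ and any $\theta_A^*\ne\theta_D^*$, this protocol has an equilibrium, and every equilibrium outcome is proportional.*

*Proof.* Let $L=\delta(\theta_A^*,\theta_D^*)$. Let $x^*$ be the point at distance $\alpha L$ along an arc from $\theta_A^*$ through $\theta_D^*$.

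For any $a,b\in X$ and $r\in[0,1]$, some point is at distance at least $r$ from $a$ and at most $r$ from $b$. Indeed, take $b$ if $\delta(a,b)\ge r$, and otherwise take the point at distance $r$ on an arc from $a$ through $b$.

We claim that after any announcement, $A$ can hold its loss to $\alpha L$. If $\ell\le L$, the observation gives a vector that $A$ may deploy with loss at most $\alpha\ell$. If $\ell>L$, it gives an allowed $w'$ with $\delta(w',\theta_D^*)\ge(1-\alpha)\ell$. When $A$ offers $(x^*,w')$, group $D$ strictly prefers $x^*$. This proves the claim.

Now let $D$ announce $(\theta_A^*,\theta_D^*,\ell)$ with $\ell$ slightly above $L$, which is allowed because $L\le1$. Deploying directly would cost $A$ more than $\alpha L$. So $A$ offers a pair, and $D$ loses at most $(1-\alpha)\ell$. Letting $\ell\downarrow L$ shows that $D$ loses at most $(1-\alpha)L$ in any equilibrium.

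The two losses sum to at least $L$, so they equal $\alpha L$ and $(1-\alpha)L$. Disputed cases alone contribute $L$ to this sum. The outcome thus respects unanimity, and $D$ prevails in exactly an $\alpha$ fraction of the disputes.

For existence, let $D$ break ties at the last move in favor of $A$. Then $A$'s loss is lower semicontinuous on its compact set of moves, so it has a best move after each announcement. After $(\theta_A^*,\theta_D^*,L)$, every move costs $A$ at least $\alpha L$. For a pair, this holds because $D$'s choice lies within $(1-\alpha)L$ of $\theta_D^*$. We may therefore let $A$ deploy $x^*$ there. By the claim and the triangle inequality, no announcement is better for $D$. ∎

### 4.2 Finite Trees Can Produce Any Pattern of Outcomes

From now on, $n\ge3$ and $d\ge3$. Fix a finite set $P$ of admissible profiles. A *tree* is a protocol with finitely many nodes, so it has an equilibrium at every profile by backward induction. A tree *realizes* $f\in X^P$ if, for every $q\in P$, all its equilibria under $q$ end at $f(q)$. Let $R\subseteq X^P$ be the set of realizable tuples.

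Constant tuples belong to $R$. If $f,g\in R$, we may let group $k$ choose between their trees. Suppose that at each $q$, either $f(q)=g(q)$ or one of the two is strictly closer to $q_k$. Then the new tree realizes the tuple that takes the common or closer value at each $q$.

We need three lemmas. The first is where we use $d\ge3$, and it is proved in Appendix C.

**Lemma 2.** *Let $a_1,\dots,a_j\in X$ be distinct, with $j\ge2$. Let $U\subseteq X$ be open and connected, and let $E\subseteq U$ have nonempty interior. Put $r_k=\sup_{y\in E}\delta(y,a_k)$ and*

$$M=\{x\in U:\delta(x,a_k)<r_k\text{ for all but at most one }k\}.$$

*If $M\subseteq E$, then $E=U$.*

With two centers, Lemma 2 says that two groups can move an outcome anywhere within a region.

**Lemma 3.** *Let $a\ne b$, and let $U$ be open and connected. Any point of $U$ can be reached from any other by finitely many steps within $U$, each of which strictly decreases the distance to $a$ or the distance to $b$.*

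*Proof.* Let $E$ be the set of points reachable from $w\in U$, including $w$. We may assume $w\ne a$. Then $E$ contains the nonempty open set $U\cap B(a,\delta(w,a))$. Any point of $U$ that is strictly closer to $a$, or to $b$, than some point of $E$ belongs to $E$. Lemma 2 with $j=2$ gives $E=U$. ∎

With three centers, Lemma 2 lets us enlarge a product of realizable outcomes. We write $(u,w)$ for a tuple with value $u$ at a chosen profile $p$ and values $w$ at the other profiles.

**Lemma 4.** *Let $U$ and $V_q$, for $q\in P\setminus\{p\}$, be open and connected, and put $V=\prod_{q\ne p}V_q$. Suppose that*

1. *$U_0\times V\subseteq R$ for some nonempty open $U_0\subseteq U$; and*
2. *for every $u\in U$, there is some $w\in V$ with $(u,w)\in R$.*

*Then $U\times V\subseteq R$.*

*Proof.* We apply Lemma 2 to the centers $p_1,p_2,p_3$ and the set

$$E=\{u\in U:\{u\}\times V\subseteq R\},$$

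which contains $U_0$. Take $u\in M$. There are two groups $k,l\in\{1,2,3\}$ and points $y_k,y_l\in E$ such that, under $p$, group $k$ strictly prefers $u$ to $y_k$ and group $l$ strictly prefers $u$ to $y_l$.

Suppose $(u,w)\in R$ with $w\in V$. Let $w'\in V$ differ from $w$ at a single profile $q$, where it is strictly closer to $q_k$. Since $y_k\in E$, the tuple $(y_k,w')$ is realizable. Let group $k$ choose between $(u,w)$ and $(y_k,w')$. Under $p$ it takes the first, under $q$ it takes the second, and at all other profiles the two agree. Hence $(u,w')\in R$. The same holds with $l$ in place of $k$.

Admissibility gives $q_k\ne q_l$ for every $q$. Starting from the tuple in condition 2, Lemma 3 therefore lets us move each coordinate in turn to any point of $V_q$, while the value at $p$ remains $u$. Thus $u\in E$. We have shown $M\subseteq E$, so $E=U$. ∎

**Theorem 2.** *Let $n\ge3$ and $d\ge3$, and let $\mu$ be regular. For every finite set $P$ of admissible profiles, every function $f:P\to X$ is realized by a tree.*

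*Proof.* A single leaf suffices when $|P|=1$.

*Step 1: two profiles.* Let $P=\{p,q\}$. Choose a group $i$ for which $a=p_i$ and $b=q_i$ differ, and put $L=\delta(a,b)$. Offering this group a choice of two leaves realizes every $(u,v)$ with

$$\delta(u,a)<\delta(v,a)\quad\text{and}\quad\delta(v,b)<\delta(u,b).\tag{2}$$

In particular, $B(a,L/2)\times B(b,L/2)\subseteq R$. We claim that for $s,t>0$,

$$B(a,s)\times B(b,t)\subseteq R\quad\Longrightarrow\quad B(a,t+L)\times B(b,t)\subseteq R.\tag{3}$$

Use Lemma 4 with $U=B(a,t+L)$ and $V=B(b,t)$. Condition 1 holds with $U_0=U\cap B(a,s)$. For condition 2, take $u\in U$.

- If $u\in V$, use the constant tuple $(u,u)$.
- If $u\notin V$, then $u\ne-a$, because $-a\in U$ would give $\delta(-a,b)=1-L<t$. Hence $\delta(u,a)<\min\{1,t+L\}$. By (1), some $v\in V$ is strictly farther from $a$ than $u$ is. Also $\delta(v,b)<t\le\delta(u,b)$. So $(u,v)$ satisfies (2).

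This proves (3), and the same implication holds with the two profiles exchanged. Applying the two alternately makes both radii exceed one after finitely many steps. Thus $R=X\times X$.

*Step 2: one arbitrary coordinate.* For general $P$, we combine two-point solutions as in the lattice proof of the Stone–Weierstrass theorem. Fix $p\in P$, $u\in X$ and $k\in\{1,2\}$. For each $q\ne p$, Step 1 gives a tree that ends at $u$ under $p$ and at $q_k$ under $q$. Let group $k$ choose among these trees.

Under $p$, every option gives $u$. Under $q\ne p$, one option gives group $k$ zero loss, so every equilibrium ends at $q_k$. We have realized the tuple $e_{p,u,k}$ with value $u$ at $p$ and value $q_k$ at each $q\ne p$.

*Step 3: all coordinates.* Put $V_q=B(q_1,\delta(q_1,q_2))$. Given $f\in\prod_{q\in P}V_q$, let group 1 choose among the trees for $e_{p,f(p),2}$, $p\in P$. Under $q$, one option gives $f(q)$. All the others give $q_2$, which is strictly worse for group 1. Hence $\prod_qV_q\subseteq R$.

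Now apply Lemma 4 with $U=X$ at each $p\in P$ in turn, replacing the factor $V_p$ by $X$. The product obtained so far gives condition 1. The tuples $e_{p,u,1}$ give condition 2, since the factor at each $q$ contains $q_1$. We conclude that $R=X^P$. ∎

### 4.3 Implementation on All Admissible Profiles

Call a vector *Pareto optimal* if no other vector lowers one group's loss without raising another's.

**Theorem 3.** *Let $n\ge3$ and $d\ge3$, and let $\mu$ be regular. Let $F$ assign to each admissible profile a vector that respects unanimity or is Pareto optimal. Then some protocol implements $F$. In particular, there is a protocol that has an equilibrium at every admissible profile and whose equilibrium outcomes are all proportional.*

*Proof.* *Step 1: a short chain to the target.* Fix an admissible $q$. Call a change of outcome an *improvement* if some group strictly prefers the new outcome. We show that $F(q)$ can be reached from $q_1$ in at most $n+1$ improvements.

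If $F(q)$ is Pareto optimal and differs from $q_1$, some group strictly prefers it to $q_1$. One improvement then suffices.

Suppose instead that $F(q)$ respects unanimity. Put $a=q_1$, let $b$ be a group vector farthest from $a$, and put $L=\delta(a,b)>0$. In each disputed case some group disagrees with group 1, so disputes have probability at most $(n-1)L$. Thus $F(q)$ is within $(n-1)L$ of both $a$ and $b$.

One improvement from $a$ reaches any point of $B(b,L)$. By (1), two reach any point of $B(a,\min\{1,2L\})$, and so on with alternating centers. At most $n+1$ improvements therefore reach any point of

$$B(a,\min\{1,nL\})\cup B(b,\min\{1,nL\}).$$

This set contains $F(q)$, because $F(q)$ cannot be antipodal to both $a$ and $b$.

*Step 2: the protocol.* Let $T=n(n+1)+1$. At times $t=1,\dots,T$, the groups speak in cyclic order. There are thus $n+1$ full rounds, followed by a last turn for group 1. Write $i(t)$ for the speaker at time $t$.

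For every admissible $q$, fix vectors $y_1(q),\dots,y_T(q)$ such that

- $y_T(q)=q_1$ and $y_1(q)=F(q)$; and
- for $t<T$, either $y_t(q)=y_{t+1}(q)$, or group $i(t)$ strictly prefers $y_t(q)$ to $y_{t+1}(q)$ under $q$.

To obtain them, place the $s$-th improvement from Step 1 in the $s$-th full round from the end, at the turn of a group that it benefits.

At its turn, each speaker publicly claims an admissible profile. Let $P$ be the set of claimed profiles, and let $\tau(q)$ be the first time at which $q\in P$ was claimed. The groups then play a tree, fixed in advance for each list of claims, that realizes

$$f(q)=y_{\tau(q)}(q),\qquad q\in P.$$

Such a tree exists by Theorem 2.

*Step 3: every equilibrium ends at $F(\theta^*)$.* If the true profile is first claimed at time $t$, then the equilibrium outcome of the final tree is $y_t(\theta^*)$, whatever the other claims are.

Consider a subgame starting at time $t$ in which all earlier claims were false. We show by downward induction that each of its equilibria ends at $y_t(\theta^*)$.

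At $t=T$, group 1 can obtain zero loss by claiming the truth. Every equilibrium therefore ends at $\theta_1^*=y_T(\theta^*)$. At $t<T$, a true claim yields $y_t(\theta^*)$, and by induction every false claim yields $y_{t+1}(\theta^*)$. Either these are equal or the speaker strictly prefers the first. This completes the induction, and $t=1$ gives $F(\theta^*)$.

*Step 4: an equilibrium exists.* Choose a backward-induction equilibrium under $\theta^*$ in each final tree. Let each speaker claim $\theta^*$ after every history. If the truth has already been claimed, the current claim does not affect the outcome. Otherwise, the comparisons in Step 3 show that the true claim is optimal. The claim stage has bounded length and each final tree is finite, so these one-step comparisons establish subgame perfection.

For the last assertion, let $F$ select a proportional vector using Lemma 1. ∎

## 5 Discussion

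For groups that know one another's preferences, Theorems 1 and 3 remove the three failures found by Feffer et al. Equilibria exist, every group wins disputed cases, and it wins at least its population share of them.

**No intra-group coordination is required.** In Theorem 3, only three designated players need distinct vectors. The players may therefore be individuals, and the guarantee covers every coalition of them, including minorities unknown to the designer.

**Randomized dictatorship.** Definition 1 is Hall's condition for assigning disputed cases to groups. Apply the max-flow min-cut theorem to the finitely many patterns of agreement with the deployed vector. Since $\mu$ has no atoms, the disputed cases can be partitioned into parts of relative sizes $\alpha_1,\dots,\alpha_n$ so that the vector follows group $i$ on part $i$. Randomized dictatorship divides authority in this way in expectation. Here the deployed linear model does so itself.

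**Other aggregation rules.** Theorem 3 is not tied to one view of fairness. For example, under spherical symmetry the angular mean is Pareto optimal. The angular mean of the *true* preference vectors can therefore be made the unique equilibrium outcome.

**Additional considerations.** Complete information and backward induction are substantial assumptions. Our protocols are not strategy-proof, and by Proposition 2 they have unfair Nash equilibria that are not subgame perfect. We give no bound on the size of the trees in Theorem 2, although a single leaf suffices when all claims agree. Theorem 3 is thus a possibility result rather than a practical procedure. It does not cover $d=2$ or inadmissible profiles.

**Conclusion.** In the settings above, strategic behavior does not force a choice between majority rule and chance. A sequence of claims and choices can produce one proportional preference vector. Whether a short protocol can do this for many groups, or under incomplete information, remains open.

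## Appendix A: Proof of Proposition 1

Ties have probability zero, so $\delta(x,y)+\delta(-x,y)=1$ and

$$\delta(a,c)+\delta(c,x)-\delta(a,x)=2\mu\{z:a\text{ and }x\text{ agree on }z\text{ and }c\text{ disagrees}\}.\tag{4}$$

This gives the triangle inequality. If $a,c,x$ are linearly independent, the event in (4) contains a nonempty open cone, which proves part 3.

For $x\ne y$, the open cone $\{z:x\cdot z>0>y\cdot z\}$ contains $x-y$, so $\delta(x,y)>0$. Dominated convergence shows that $\delta$ is continuous. Since $X$ is compact, $\delta$ induces its usual topology. This proves part 1.

For part 2, let $h:[0,\pi]\to X$ trace a half great circle from $x$ to $-x$ that contains $y$. For almost every $z$, the function $h(\varphi)\cdot z$ changes sign exactly once. With $G(\varphi)=\delta(x,h(\varphi))$, it follows that

$$\delta(h(\varphi),h(\varphi'))=G(\varphi')-G(\varphi)\qquad(\varphi\le\varphi').$$

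The function $G$ is continuous and strictly increasing from 0 to 1. Take $\gamma=h\circ G^{-1}$.

For part 4, arcs from the center show that balls are connected. The triangle inequality gives the upper bound in (1), and an arc from $a$ through $c$ gives the lower bound. ∎

## Appendix B: Proof of Lemma 1

For a nonempty coalition $S$, let $W(S)$ be the probability that its members disagree among themselves. Let $o(x,S)$ be the probability that $x$ disagrees with all of them. We prove the following statement by induction on $n$, for arbitrary vectors $q_1,\dots,q_n$.

*If $\kappa_i\ge0$ and $K=\kappa(N)\ge W(N)$, then some $x\in X$ satisfies*

$$o(x,S)\le\kappa(N\setminus S)\qquad\text{for all nonempty }S\subseteq N.\tag{5}$$

The lemma follows with $\kappa_i=\alpha_iW(N)$. The case $S=N$ gives respect for unanimity, and the other cases give the required shares.

For $n=1$, take $x=q_1$. For $n\ge2$, there are two cases.

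*Case 1: some $C$ with $2\le|C|<n$ has $\kappa(C)\ge W(C)$.* By induction, there is a vector $g$ satisfying (5) for the population $C$. Replace $C$ by one group $\star$ with vector $g$ and quota $\kappa(C)$. Since $g$ respects the unanimous judgments of $C$, the probability of a dispute does not increase. Induction gives a vector $x$ satisfying (5) for the smaller population.

If $S\cap C=\emptyset$, then (5) carries over directly. Otherwise, consider a case in which $x$ disagrees with all of $S$. Either $x$ also disagrees with $g$, or $g$ disagrees with all of $S\cap C$. Hence

$$
\begin{aligned}
o(x,S)&\le o\big(x,(S\setminus C)\cup\{\star\}\big)+o(g,S\cap C)\\
&\le\kappa\big(N\setminus(S\cup C)\big)+\kappa(C\setminus S)=\kappa(N\setminus S).
\end{aligned}
$$

*Case 2: $W(C)>\kappa(C)$ whenever $2\le|C|<n$.* Any $x$ that respects unanimity satisfies (5) for $S=N$. It also satisfies (5) for $2\le|S|<n$, because

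$$o(x,S)\le W(N)-W(S)<K-\kappa(S).$$

It remains to find such an $x$ with $\delta(x,q_i)\le K-\kappa_i$ for every $i$.

If $q_1$ has this property, take $x=q_1$. Otherwise, choose $j\ne1$ with $\delta(q_1,q_j)>K-\kappa_j$. Let $x$ be the point at distance $K-\kappa_j$ on an arc from $q_j$ through $q_1$. By (4), $x$ respects unanimity.

If $n=2$, then $\delta(x,q_1)=\delta(q_1,q_2)-\kappa_1\le K-\kappa_1$, as required.

If $n\ge3$, take any $i\ne j$. A disputed case contributes to at most two of the three distances among $x,q_i,q_j$, and almost every undisputed case contributes to none. These distances therefore sum to at most $2K$. Since $\delta(q_i,q_j)=W(\{i,j\})>\kappa_i+\kappa_j$, we obtain

$$\delta(x,q_i)\le2K-(K-\kappa_j)-(\kappa_i+\kappa_j)=K-\kappa_i.\qquad∎$$

## Appendix C: Proof of Lemma 2

The set $M$ is open. It is nonempty because, by (1), it contains every interior point of $E$ other than the points $-a_k$. Suppose $M\ne U$. Since $U$ is connected, some $x_0\in U\setminus M$ lies in the closure of $M$. Choose $0<\eta<1$ with $B(x_0,2\eta)\subseteq U$.

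As $d\ge3$, great circles are nowhere dense. We can therefore choose $c\in M\cap B(x_0,\eta)$ outside $\operatorname{span}(a_k,a_l)$ for all $k,l$. Let $x$ be a point of the compact set $X\setminus M$ nearest to $c$, and put $\varepsilon=\delta(c,x)$. Then $0<\varepsilon<\eta$, so $x\in U$ and the vectors $c,x$ are linearly independent.

Since $B(c,\varepsilon)\subseteq M\subseteq E$, equation (1) gives

$$r_k\ge\min\{1,\delta(c,a_k)+\varepsilon\}\qquad\text{for every }k.$$

Since $x\in U\setminus M$, at least two indices satisfy $\delta(x,a_k)\ge r_k$. Each such index satisfies

$$\delta(x,a_k)=\delta(c,a_k)+\varepsilon.\tag{6}$$

Indeed, if $\delta(x,a_k)<1$, this follows from the bound on $r_k$ and the triangle inequality. If $\delta(x,a_k)=1$, then $x=-a_k$, and it follows from Proposition 1(1).

Let $k\ne l$ be two such indices. If $a_l=-a_k$, adding their equations (6) gives $1=1+2\varepsilon$, which is impossible. So $a_k$ and $a_l$ are linearly independent. By (6) and Proposition 1(3), both lie in $\operatorname{span}(c,x)$. Hence $c\in\operatorname{span}(a_k,a_l)$, contradicting the choice of $c$.

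Therefore $M=U$, and so $E=U$. ∎
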